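# A sharp sample size threshold for detecting isotonic gene–gene interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic models have been proposed as a way to find high order gene–gene interactions (epistasis) that logistic regression would miss. We determine how many cases any such search needs. For a polygenic disease with $d$ unlinked loci, the main effects define an explicit number $W$, a weighted sum of the allelic effect sizes. We measure epistasis by the Kullback–Leibler divergence $K$ from the nearest logistic model, and prove that isotonic epistasis of size $K\ge\log^4d$ becomes detectable at $\exp\{W-K+o(W)\}$ cases. Below this threshold every test is asymptotically powerless. Above it, one test succeeds against interactions of all orders. The upper bound rests on an inequality, with a sharp constant, that bounds the statistical complexity of rare subsets of a product space by their edge boundary. We prove it by recursively partitioning the coordinates, using a stable form of a non-Shannon information inequality at each split.

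## 1. Introduction

In a case-control study, we observe genotypes $x\in\{0,1,2\}^d$, counting risk alleles at $d$ loci, for affected and unaffected individuals. If controls have distribution $P$ and cases have distribution $\nu$, then $f=\nu/P$ is proportional to the odds of disease. The loci do not interact when $\log f$ is additive, as in logistic regression. We take the loci to be independent under $P$. Absence of interaction then means that they are also independent among cases [Piegorsch, Weinberg and Taylor (1994)].

Searches for interactions in human disease have found few. Luss, Rosset and Shahar (2012) ask whether this reflects the methods used or a real absence of signal. They assume only that risk is isotonic, that is, nondecreasing in every coordinate. They fit such models by recursive partitioning and find no significant epistasis in three diseases. Two questions arise in interpreting a result of this kind.

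The first is how much epistasis an isotonic model can hide. Zuk et al. (2012) give particular models whose pairwise interactions are hard to detect. For monotone distributions on the binary cube, Rubinfeld and Servedio (2009) show that uniformity can be tested with polynomially many observations, while identity to a certain product distribution requires exponentially many. The answer must therefore depend on the main effects.

The second is how many cases suffice to expose an arbitrary isotonic interaction. This is a question about the complexity of upper sets. At fixed accuracy, monotone Boolean functions can be learned from $\exp\{O(\sqrt d\log d)\}$ uniform observations [Bshouty and Tamon (1996)], and $\exp(c\sqrt d)$ are needed [Blum, Burch and Langford (1998), Kunsch (2019), Black (2024)]. Bounds in terms of total influence are given by Kelman et al. (2020) and Biau (2026). Such results do not identify the constant in the exponent, which is what a threshold requires.

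We show that both questions are answered by the quantity

$$
W(\nu)=\sum_{j=1}^d\sum_{a=1}^2\{f_j(a)-f_j(a-1)\}\,\bar P_j(a)\log\frac1{\bar P_j(a)}. \tag{1}
$$

Here $\bar P_j(a)=P(X_j\ge a)$, and $f_j(a)$ is the ratio of the case and control frequencies of genotype $a$ at locus $j$. Thus $W$ can be computed from single-locus summaries. For a polygenic disease, strong epistasis of size $K$ becomes detectable when the logarithm of the number of cases passes $W-K$.

Section 2 states this threshold (Theorem 2). Section 3 proves the complexity bound on which it rests (Theorem 3), and Section 4 turns that bound into a test. Section 5 discusses limitations and extensions. Supporting proofs are in the Appendix.

### 1.1. Definitions

Logarithms are natural, and all random variables take finitely many values. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $D$. For $V\subseteq\{1,\dots,d\}$, let $\Omega_V=\{0,1,2\}^V$, and let $\Omega$ be the full cube. The control distribution $P=\prod_jP_j$ is known and satisfies $P_j(a)\ge p_0>0$. We also write $P$ for its marginal on $\Omega_V$. Constants $C$ depend only on $p_0$, and $d$ is taken to be large.

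A case distribution $\nu$ is *isotonic* if $f=\nu/P$ is nondecreasing in the coordinate-wise order $\preceq$. Denote its marginals by $\nu_j$ and their product by $\nu^\otimes$. The *main effects* $f_j=\nu_j/P_j$ of an isotonic $\nu$ are nondecreasing, and their total variance is $B(\nu)=\sum_j\operatorname{Var}_Pf_j$. The *epistasis* of $\nu$ is its divergence from the nearest product distribution,

$$
\mathcal E(\nu)=D(\nu\|\nu^\otimes)=D(\nu\|P)-\sum_jD(\nu_j\|P_j).
$$

For nonempty $A\subseteq\Omega_V$, let $L(A)=\log\{1/P(A)\}$, so that $L(A)\le Cd$. Draw $X\sim P(\cdot\mid A)$. For $U\subseteq V$, the *section* of $A$ through $X$ is $A_U=\{y\in\Omega_U:(y,X_{V\setminus U})\in A\}$. Given $A_U$, the vector $X_U$ has distribution $P(\cdot\mid A_U)$. The *boundary* of $A$ is

$$
w(A)=\sum_{j\in V}E\,L(A_{\{j\}}).
$$

For a partition $V=V_1\cup V_2$, put $J(A)=E[L(A_{V_1})+L(A_{V_2})]-L(A)$. This is the mutual information between $X_{V_1}$ and $X_{V_2}$, so it is nonnegative. Repeated partitioning gives $L(A)\le w(A)$, the inequality of Han (1978).

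## 2. Main effects and the detection threshold

### 2.1. Structure of isotonic models

Isotonicity makes the boundary visible in the main effects. For $s\ge0$, let $P^s$ be the product distribution with tails $\bar P_j^s(a)=\bar P_j(a)^{\exp(-s)}$. Write $E_s$, $L_s$ and $w_s$ for quantities computed under $P^s$. The following is a version of the formula of Russo (1981).

**Proposition 1.** *For every nonempty upper set $A$, we have $\frac{d}{ds}\log P^s(A)=w_s(A)$. For every isotonic $\nu$, we have $\mathcal E(\nu)\le W(\nu)$.*

*Proof.* Let $\psi(p)=p\log(1/p)$. Then $\frac d{ds}\bar P_j^s(a)=\psi(\bar P_j^s(a))$. Each line in direction $j$ meets $A$ in a set $\{x_j\ge a\}$, possibly empty. The product rule therefore gives

$$
\frac d{ds}P^s(A)=\sum_jE_s\,\psi\{P^s(A\mid X_{-j})\}=P^s(A)\,w_s(A).
$$

The same rule gives $W(\nu)=\frac d{ds}E_sf\,|_{s=0}$. Hence $W$ is linear in $\nu$ and equals $w(A)$ at $\nu=P(\cdot\mid A)$. An isotonic $\nu$ is a mixture of such distributions, so convexity of $D$ and $L(A)\le w(A)$ yield $\mathcal E(\nu)\le D(\nu\|P)\le W(\nu)$. ∎

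### 2.2. The threshold

Let $\nu_0$ be an isotonic product distribution, and put $W=W(\nu_0)$ and $B=B(\nu_0)$. Let $\mathcal H(K)$ consist of all isotonic $\nu$ such that

$$
\mathcal E(\nu)\ge K\qquad\text{and}\qquad\max_{j,a}|\nu_j(a)-\nu_{0j}(a)|\le d^{-2}.
$$

These alternatives have essentially the same main effects as $\nu_0$. In particular, $W(\nu)\le W+1$ and $B(\nu)\le B+1$. A distribution that violates the second condition is distinguished from $\nu_0$ by single-locus tests with $d^5$ cases. We observe $n$ independent cases.

**Theorem 2.** *Fix $p_0$ and $\varepsilon>0$. Let $d\to\infty$, with $W^3/(d\log^2d)\to\infty$ and $0\le K\le W$.*

(a) *Suppose $B=o(W)$ and $\log n\le W-K-\varepsilon W$. For every test, the type I error at $\nu_0$ plus the largest type II error over $\mathcal H(K)$ is at least $1-o(1)$.*

(b) *Suppose $K\ge\log^4d$, $B=o(K)$ and $\log n\ge W-K+\varepsilon W$. There is a test whose type I error tends to zero uniformly over all product distributions, and whose type II error tends to zero uniformly over $\mathcal H(K)$.*

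The usual polygenic scaling, with allelic effects of order $d^{-1/2}$, has $B=O(1)$ and $W\asymp\sqrt d$. The critical sample size is then $\exp\{(1+o(1))W\}$ whenever $\log^4d\le K=o(W)$.

### 2.3. Undetectable interactions

The alternatives in part (a) use the subcube decomposition of Rubinfeld and Servedio (2009). Put $f_{0j}=\nu_{0j}/P_j$ and $f_{0j}(-1)=0$. Draw $T\in\Omega$ with independent coordinates, according to

$$
\Pr(T_j=a)=\bar P_j(a)\{f_{0j}(a)-f_{0j}(a-1)\}.
$$

Let $P_T=P(\cdot\mid X\succeq T)$. A coordinate-wise calculation shows that

$$
E\,P_T=\nu_0,\qquad E\log\{1/P(X\succeq T)\}=W. \tag{2}
$$

For independent copies $T^1,\dots,T^M$, the distribution

$$
\nu=\frac1M\sum_{i=1}^MP_{T^i} \tag{3}
$$

is isotonic. Under it, every case carries one of $M$ specific combinations of risk alleles.

If no two cases come from the same component, the sample, averaged over the $T^i$, is exactly a sample from $\nu_0$. This hides (3) while $n\ll\sqrt M$. As an illustration, take $10^4$ loci in Hardy–Weinberg equilibrium, with allele frequency $1/2$ and log odds ratio $0.02$ per allele. Then $B\approx2$ and $W\approx113$. With $M\approx e^{90}$, the epistasis of (3) exceeds $20$ with overwhelming probability, by (14) below. Yet $10^{18}$ cases remain within $10^{-3}$ in total variation of a logistic sample.

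The sharp threshold requires hiding (3) until $n$ is almost $M$. We leave that argument to the Appendix.

## 3. Complexity of sets with small boundary

To prove part (b), we must show that no construction hides better than (3). This section makes no use of the order on $\Omega$.

### 3.1. Learning curves

Let $\pi$ be a distribution on nonempty subsets of $\Omega_V$. Draw $A\sim\pi$ and then $X\sim P(\cdot\mid A)$. Define

$$
\ell_\pi(t)=\min\{I(X;A\mid Z):Z\text{ is a function of }A,\ H(Z)\le e^t\},\qquad\Lambda(\pi)=\int_0^\infty\ell_\pi(t)\,dt.
$$

Thus $\ell_\pi(t)$ is the excess log loss in predicting $X$ from the best description of $A$ with entropy at most $e^t$. It is nonincreasing, is at most $EL(A)$, and vanishes for $t\ge2d$.

**Theorem 3.** *For every distribution $\pi$ on nonempty subsets of $\Omega$, writing $L=L(A)$ and $w=w(A)$,*

$$
\Lambda(\pi)\le E\big[L(w-L)+C(\log d)^{-1/4}(L+\log^4d)\,w\big]+1.
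$$

The difference $w-L$ is the dual total correlation of $P(\cdot\mid A)$. Keevash and Long (2018) and Austin (2020) give structure theorems for sets and measures on which this quantity is small. Our application needs the coefficient one in the leading term, through the following consequence, proved in the Appendix.

**Corollary 4.** *Fix $\varepsilon\in(0,1)$, let $d$ be large in terms of $p_0$ and $\varepsilon$, and let $\frac12\log^4d\le k\le w$. There is a family $\mathcal C$ of sets $S\subseteq\Omega$, each with $P(S)\le e^{-\varepsilon k/8}$, such that*

$$
\log|\mathcal C|\le\exp(w-k+2\varepsilon w),
$$

*and every $A$ with $k\le L(A)\le k+1$ and $w(A)\le w$ satisfies $P(S\mid A)\ge\varepsilon/20$ for some $S\in\mathcal C$.*

### 3.2. An information inequality

Let $F$ be an event with $\mathbb P(F)=\mu=e^{-\bar L}$, and let $\mathbb Q=\mathbb P(\cdot\mid F)$. For a random variable $G$, define

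$$
\phi_G=\mathbb P(F\mid G),\qquad h(G)=E_{\mathbb Q}\log(1/\phi_G).
$$

For every function $a\ge0$ of $G$, Jensen's inequality applied to $a/\phi_G$ gives

$$
h(G)\le E_{\mathbb Q}\log(1/a)+\log(E_{\mathbb P}a/\mu). \tag{4}
$$

In particular, $h$ cannot increase when $G$ is refined. The $\mathbb Q$-distribution of $G$ has density $\phi_G/\mu$ with respect to its $\mathbb P$-distribution, so

$$
\mathbb Q\{\log(1/\phi_G)>\bar L+x\}\le e^{-x}. \tag{5}
$$

**Proposition 5.** *Let $\Gamma$ exceed a universal constant, and let $\bar L\le e^{\Gamma/10}$. Suppose that $Z$ is a function of $Z'$ and that, under $\mathbb P$, both $I(\alpha;\beta\mid Z)$ and $I(\alpha;\beta\mid Z')$ are at most $\mu e^{-4\Gamma}$. Then*

$$
h(Z)-h(Z')\le\{h(Z,\alpha)-h(Z',\alpha)\}+\{h(Z,\beta)-h(Z',\beta)\}+\frac{3\log\Gamma}{\Gamma}h(Z')+e^{-\Gamma/10}.
$$

Under exact conditional independence, this is a form of the inequality of Zhang and Yeung (1997), whose coupling argument we adapt in the Appendix. Their inequality is not robust in general [Kaced and Romashchenko (2013)]. Here we need it when the dependence is small only relative to $\mu$.

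### 3.3. The partitioning step

From now on, set

$$
\eta=(\log d)^{-5/4},\qquad\Gamma=(\log d)^{11/4},\qquad\zeta=d^{-4},\qquad\gamma=\log(1/\zeta).
$$

Then $\theta:=3\log\Gamma/\Gamma\le\eta^2/2$ for large $d$.

**Proposition 6.** *Let $V=V_1\cup V_2$ be a partition, and suppose that $\lfloor L(A)\rfloor$ is constant on the support of $\pi$. Let $\pi_1,\pi_2$ be the distributions of the sections $A_{V_1},A_{V_2}$. Then, with $L=L(A)$ and $J=J(A)$,*

$$
\Lambda(\pi)\le(1+3\eta)\{\Lambda(\pi_1)+\Lambda(\pi_2)\}+E[LJ+C(\eta L+\Gamma)(L+J)]+Cd^{-3}.
$$

The idea is to describe $A$ by describing enough of its sections to make the two kinds of section nearly independent.

*Proof.* Put $\bar L=\log E_\pi e^L$ and $\mu=e^{-\bar L}$. Then

$$
|L-\bar L|\le1,\qquad EL\le\bar L\le2EL. \tag{6}
$$

When $\lfloor L\rfloor=0$, the last inequality follows from $e^L-1\le2L$. If $\bar L<\zeta$, then $\Lambda(\pi)\le2d\zeta$ and we are done. Assume $\bar L\ge\zeta$.

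Under $\mathbb P$, draw $A$ with probability $\mu\pi(A)/P(A)$, and draw $X\sim P$ independently. Let $F=\{X\in A\}$. Then $\mathbb P(F)=\mu$, and $\mathbb Q$ is the joint distribution of Section 3.1. Write $A_1,A_2$ for the two sections through $X$, which may be empty under $\mathbb P$, and put $L_i=L(A_i)$. Expectations without a subscript are under $\mathbb Q$. If $Z$ is a function of $A$, Bayes' formula gives

$$
I_{\mathbb Q}(X;A\mid Z)=h(X,Z)+h(A)-h(Z)\le h(X,Z). \tag{7}
$$

Since $\pi(A)\le e\,\mathbb P(A)$, we also have $H_{\mathbb Q}(Z)\le E\log\{1/\mathbb P(Z)\}\le eH_{\mathbb P}(Z)$.

Let $t_i=\bar L(1+\eta)^i$, and let $N$ be the first index with $t_N\ge\bar L+2d$. The letters $u,v,k$ range over the multiples of $\zeta$ in $[0,t_N]$, of which there are at most $Cd^5$.

*Step 1: Describing the sections.* Let $Y_t$ be a function of $A_1$ that attains $\ell_{\pi_1}(t)$. Let $\hat L_1$ be $L_1$ rounded up to a multiple of $\zeta$. Define $\alpha_u=(k,Y_{u-k})$ if $A_1$ is nonempty and $\hat L_1=k\le u$. Otherwise let $\alpha_u$ be a blank symbol. Define $\beta_v$ from $A_2$ in the same way.

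For nonempty $S$, we have $\mathbb P(A_1=S)=\mu e^{L(S)}\pi_1(S)$. Hence $p=\mathbb P\{\alpha_u=(k,z)\}$ is at most $\mu e^kq$, where $q=\pi_1(Y_{u-k}=z)$. Now use $p\log(1/p)\le p\log\{1/(\mu q)\}+\mu q$. The blank symbol contributes at most the probability of its complement to the entropy. Therefore

$$
H_{\mathbb P}(\alpha_u)\le\sum_{k\le u}\mu e^k(\bar L+e^{u-k}+2)\le d^7\mu e^u, \tag{8}
$$

and likewise for $\beta_v$.

*Step 2: Decoupling.* We construct functions $Z_0,\dots,Z_N$ of $A$, each refining the previous one, such that

$$
I_{\mathbb P}(\alpha_u;\beta_v\mid X,Z_i)\le\mu e^{-4\Gamma}\ \text{ for }u+v\le t_i,\qquad H_{\mathbb Q}(Z_i)\le e^{t_i-\bar L+5\Gamma}. \tag{9}
$$

The method is a weighted form of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). All entropies in the construction are under $\mathbb P$.

Write $\alpha_u(x)$ for the function of $A$ obtained by fixing $X_{V_2}=x$, and $\beta_v(y)$ for that obtained by fixing $X_{V_1}=y$. The information in (9) is the average of $I(\alpha_u(x);\beta_v(y)\mid Z_i)$ over independent $x,y\sim P$. By (8), the potential

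$$
\sum_ve^{-v}\sum_yP(y)H(\beta_v(y)\mid Z)
$$

lies in $[0,d^{13}\mu]$ for every function $Z$ of $A$.

Start with a constant $Z$ and treat $i=0,\dots,N-1$ in turn. Suppose that a pair with $u+v\le t_i$ violates the information bound. By (8) and averaging, some $x$ satisfies

$$
\sum_yP(y)I(\alpha_u(x);\beta_v(y)\mid Z)>d^{-7}e^{-4\Gamma-u}H(\alpha_u(x)).
$$

Append $\alpha_u(x)$ to $Z$. This strictly refines $Z$, so the process stops, and we call the result $Z_i$. Each addition up to stage $i$ lowers the potential by at least $d^{-7}e^{-4\Gamma-t_i}$ times the entropy added. Thus $H_{\mathbb P}(Z_i)\le d^{20}e^{4\Gamma}\mu e^{t_i}$, which gives (9). Finally, $Z_N=A$ also satisfies (9).

*Step 3: Summing over scales.* Put $h_i=h(X,Z_i)$, so that $h_N=0$, and let

$$
\Sigma=\sum_{i<N}t_i(h_i-h_{i+1})=t_0h_0+\eta\sum_{i<N}t_ih_{i+1}.
$$

For each $i<N$, apply Proposition 5 to $(X,Z_i)$ and $(X,Z_{i+1})$, with every pair $\alpha_u,\beta_v$ such that $u+v=\zeta\lfloor t_i/\zeta\rfloor$. There are between $t_i/\zeta$ and $2t_i/\zeta$ such pairs. Multiply by $\zeta$ and sum over the pairs and over $i$. For fixed $u$, the differences $h(X,Z_i,\alpha_u)-h(X,Z_{i+1},\alpha_u)$ are nonnegative and telescope. The error terms total at most $2\theta\Sigma/\eta+d^{-3}\le\eta\Sigma+d^{-3}$. Consequently,

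$$
(1-\eta)\Sigma\le\zeta\sum_uh(X,Z_0,\alpha_u)+\zeta\sum_vh(X,Z_0,\beta_v)+d^{-3}. \tag{10}
$$

By (7) and (9), $\ell_\pi(t)\le h_i$ whenever $t\ge t_i-\bar L+5\Gamma$. Hence

$$
\Lambda(\pi)\le5\Gamma\bar L+\sum_{i<N}(t_{i+1}-t_i)h_i=5\Gamma\bar L+(1+\eta)\Sigma-\bar Lh_0. \tag{11}
$$

*Step 4: Predicting from a section.* Put $\lambda=\log(1/\phi_{X,Z_0})\ge0$, so that $E\lambda=h_0$. Let $r_t(\cdot\mid z)$ be the density, with respect to $P$, of $X_{V_1}$ given $Y_t=z$ under $\mathbb Q$. Define

$$
a=\begin{cases}e^{-k}r_{u-k}(X_{V_1}\mid z),&\alpha_u=(k,z),\\ \zeta\,\phi_{X,Z_0},&\alpha_u\text{ blank}.\end{cases}
$$

Under $\mathbb P$, the vector $X_{V_1}$ is independent of $A_1$, and $E_{\mathbb P}P(A_1)=\mu$. Thus $E_{\mathbb P}a\le(1+\zeta)\mu$.

Let $\kappa_t(A_1)\ge0$ be the divergence of $P(\cdot\mid A_1)$ from the distribution with density $r_t(\cdot\mid Y_t)$. Its mean is $\ell_{\pi_1}(t)$. Inequality (4) gives

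$$
h(X,Z_0,\alpha_u)\le E[(\lambda+\gamma)1\{\hat L_1>u\}]+E[\kappa_{u-\hat L_1}(A_1)1\{\hat L_1\le u\}]+2\zeta.
$$

Summing over $u$, and using that $\ell_{\pi_1}$ is nonincreasing, we obtain

$$
\zeta\sum_uh(X,Z_0,\alpha_u)\le E[(\lambda+\gamma)L_1]+\Lambda(\pi_1)+Cd^{-3}.
$$

The analogous bound holds for $\beta_v$. Insert both in (10) and (11), and set $\iota=L_1+L_2-\bar L$. Since $(1+\eta)/(1-\eta)\le1+3\eta$,

$$
\Lambda(\pi)\le(1+3\eta)\{\Lambda(\pi_1)+\Lambda(\pi_2)\}+E[\lambda\iota]+E[(3\eta\lambda+2\gamma)(L_1+L_2)]+5\Gamma\bar L+Cd^{-3}. \tag{12}
$$

*Step 5: The remaining terms.* By (5), $E(\lambda-\bar L-\gamma)_+\le\zeta$. So $\lambda$ may be replaced by $\bar L+\gamma$, at a cost of $Cd^{-3}$, wherever it multiplies a variable in $[0,Cd]$. Next,

$$
E[e^{L-L_1-L_2}\mid A]=P(A)^{-2}\sum_{x\in A}P(x)P(A_1)P(A_2)\le1,
$$

because the sum over all $x$ equals $P(A)^2$. With (6), this gives $E\iota_-\le Ee^{-\iota}\le e$. Also $\iota_-\le\bar L$ and $E\iota\le EJ$. Therefore

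$$
E[\lambda\iota]\le E[\lambda\iota_+]\le(\bar L+\gamma)\{EJ+\min(e,\bar L)\}+Cd^{-3}\le E[LJ+C\gamma(L+J)]+Cd^{-3}.
$$

Since $E[L_1+L_2\mid A]=L+J$, the last three terms of (12) total at most $CE[(\eta L+\Gamma)(L+J)]+Cd^{-3}$. ∎

### 3.4. The recursion

*Proof of Theorem 3.* Partition $\{1,\dots,d\}$ recursively into halves, obtaining a binary tree of depth $b\le\lceil\log_2d\rceil$. At a leaf $V$, define $\Phi_V(A)=L(A)$. At an internal node with children $V_1,V_2$, define

$$
\Phi_V(A)=(1+3\eta)E[\Phi_{V_1}(A_{V_1})+\Phi_{V_2}(A_{V_2})]+LJ+C(\eta L+\Gamma)(L+J)+Cd^{-3}.
$$

We claim that $\Lambda(\pi)\le E_\pi\Phi_V$ for every distribution $\pi$ on nonempty subsets of $\Omega_V$. At a leaf, $H(A)\le\log7<e$. Thus $\ell_\pi(1)=0$, and the claim holds.

At an internal node, let $\pi^{(k)}$ be $\pi$ conditioned on $\lfloor L\rfloor=k$. Describe $A$ by $k$, followed by the description attaining $\ell_{\pi^{(k)}}(t)$. This has entropy at most $\log(Cd)+e^t\le e^{t+\Gamma}$, so

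$$
\Lambda(\pi)\le\Gamma EL+\sum_k\pi(\lfloor L\rfloor=k)\Lambda(\pi^{(k)}).
$$

Proposition 6 and induction prove the claim.

Now fix $A\subseteq\Omega$, put $L=L(A)$ and $w=w(A)$, and expand $\Phi$ over the tree. For $X\sim P(\cdot\mid A)$, (5) gives $\Pr\{L(A_V)>L+x\}\le e^{-x}$. We may therefore replace the first factor $L(A_V)$ in each product by $L+\gamma$, at a cost of $Cd^{-3}$ per node.

The quantities $EJ(A_V)$ telescope to $w-L$. At each depth, the quantities $E[L(A_V)+J(A_V)]$ sum to at most $w$, because $J\ge0$. At the root we obtain

$$
\Phi(A)\le(1+3\eta)^b\{(L+\gamma)(w-L)+Cb(\eta L+\Gamma)w+w+Cd^{-2}\}.
$$

Since $\eta b\le C(\log d)^{-1/4}$ and $\Gamma b\le C(\log d)^{15/4}$, the theorem follows. ∎

## 4. A search procedure for gene–gene interactions

We now prove Theorem 2(b). The level sets of $f$ have average boundary $W(\nu)$, but the rare level sets that carry the epistasis could have much larger boundaries. By Proposition 1, such a set would grow too quickly along $P^s$ to be consistent with a logistic model. The test therefore scans over $s$ as well as over sets.

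Fix $\varepsilon\le1/8$, and put $s_1=4\log d/(\varepsilon W)=o(1)$ and $w^*=(1+6\varepsilon)W$. For $s\le s_1$, all probabilities $P_j^s(a)$ are at least $p_0/2$. For every multiple $s$ of $d^{-2}$ in $[0,s_1]$ and every integer $k\in[(1-\varepsilon)K,w^*]$, take the family given by Corollary 4 for $P^s$, $k$ and $w^*$. Let $\mathcal T$ consist of the functions

$$
g_{s,S}=1_S\min\{1,e^{-\varepsilon W}P^s/P\},
$$

where $S$ is $\Omega$ or belongs to one of the families for that $s$. Then $\log|\mathcal T|\le\exp(W-K+12\varepsilon W)$. We write $\nu(g)$ for the mean of $g$ under $\nu$.

**Proposition 7.** *Under the conditions on $W$, $B$ and $K$ in Theorem 2(b), for large $d$, every $\nu\in\mathcal H(K)$ satisfies $\nu(g)-\nu^\otimes(g)\ge e^{-2\varepsilon W}$ for some $g\in\mathcal T$.*

*Proof.* We have $E_\nu\log f\ge K$ and $\log f\le Cd$, so $\nu(\log f\ge K-1)\ge1/(Cd)$. Dividing this range into unit intervals gives a level $y\ge K-1$ for which the upper set $A=\{f\ge e^y\}$ satisfies

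$$
d^{-3}\le e^yP(A)\le1.
$$

Put $m=\max(W,y)$, $f^\otimes=\prod_jf_j$ and $\Psi(s)=\log E_sf^\otimes$. Since $E_sf_j\ge1$ and $\psi(\bar P_j^s(a))\le p_0^{-s}\psi(\bar P_j(a))$, differentiation gives $0\le\Psi'(s)\le(1+\varepsilon)W$ on $[0,s_1]$.

Let $r(s)=y+\log P^s(A)-\Psi(s)$, so that $-3\log d\le r(0)\le0$. Let $s^*$ be the first value of $s$ at which

$$
r(s)=2\qquad\text{or}\qquad w_s(A)\le W+2\varepsilon m.
$$

Before $s^*$, Proposition 1 gives $r'(s)\ge\varepsilon m$. Hence $s^*\le4\log d/(\varepsilon m)\le s_1$ and $-3\log d\le r(s^*)\le2$. Round $s^*$ down to a multiple $s$ of $d^{-2}$. This changes all point probabilities, and also $w_s(A)$, by a factor $1+O(1/d)$. It changes $r$ by $O(1/d)$.

Under $P^s$, the variable $\log(P^s/P)$ is a sum of $d$ independent terms, each bounded in absolute value by $Cs$ and with mean at most $Cs^2$. The assumption $W^3/(d\log^2d)\to\infty$ gives $s^2dm=o(W^2)$, and hence $s^2d=o(W)$. By Hoeffding's inequality, $P^s(P^s/P>e^{\varepsilon W})\le e^{-3m}$, whereas $P^s(A)\ge P(A)\ge e^{-2m}$. Therefore, for every $S$,

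$$
\begin{aligned}
e^{\varepsilon W-\Psi(s)}\nu(g_{s,S})&\ge e^{r(s)}\{P^s(S\mid A)-e^{-m}\},\\
e^{\varepsilon W-\Psi(s)}\nu^\otimes(g_{s,S})&\le\min\{1,e^{C(B+1)}P^s(S)^{1/2}\}.
\end{aligned} \tag{13}
$$

The second line uses Cauchy–Schwarz and $E_s(f^\otimes)^2/(E_sf^\otimes)^2\le\exp\{B(\nu)/p_0\}$.

If $r(s^*)=2$, take $S=\Omega$. The first bound in (13) is then at least $2$, and the second is at most $1$.

Otherwise,

$$
y-O(\log d)\le L_s(A)\le w_s(A)\le W+3\varepsilon m.
$$

It follows that $m\le2W$, that $w_s(A)\le w^*$, and that $k=\lfloor L_s(A)\rfloor$ lies in $[(1-\varepsilon)K,w^*]$. Corollary 4 supplies $S$ with $P^s(S\mid A)\ge\varepsilon/20$ and $P^s(S)\le e^{-\varepsilon K/16}$. The first bound in (13) is at least $2d^{-4}$. The second is at most $d^{-4}$, because $B=o(K)$ and $K\ge\log^4d$.

In both cases $\nu(g_{s,S})-\nu^\otimes(g_{s,S})\ge d^{-4}e^{-\varepsilon W}\ge e^{-2\varepsilon W}$. ∎

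*Proof of Theorem 2(b).* Let $\hat\nu$ be the empirical distribution of the cases. Reject when

$$
\max_{g\in\mathcal T}\{\hat\nu(g)-\hat\nu^\otimes(g)\}>\tfrac12e^{-2\varepsilon W}.
$$

Suppose $\log n\ge W-K+17\varepsilon W$. By Hoeffding's inequality and a union bound, $\max_g|\hat\nu(g)-\nu(g)|\le e^{-2\varepsilon W}/8$ with probability tending to one, uniformly in $\nu$. The expected total variation distance between $\hat\nu^\otimes$ and $\nu^\otimes$ is at most $d/\sqrt n=o(e^{-2\varepsilon W})$.

A product distribution has $\nu=\nu^\otimes$, so the type I error tends to zero. Proposition 7 gives the same conclusion for the type II error. Replacing $\varepsilon$ by $\varepsilon/17$ completes the proof. ∎

## 5. Discussion and extensions

Theorem 2 answers the question of Luss, Rosset and Shahar (2012) for polygenic disease. With fewer than $e^{(1-\varepsilon)W}$ cases, a negative search is compatible with very strong isotonic epistasis, whatever method is used. The limit is governed by the sum of the allelic effects, whereas additive variance is governed by the sum of their squares. Spreading a fixed additive variance evenly over more loci therefore makes epistasis harder to exclude.

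Section 3 applies without change to binary coordinates. Under the uniform distribution, $w(A)$ is $\log2$ times the average number $\partial$ of neighbors that a point of $A$ has outside $A$. The bound in Corollary 4 then reads $\log|\mathcal C|\le P(A)2^{(1+o(1))\partial}$. The coefficient of $w$ in that corollary cannot be lowered below one, since the resulting test would contradict Theorem 2(a).

Three limitations remain. First, the lower bound covers epistasis of every size, but the matching upper bound requires $K\ge\log^4d$, and we have not determined the exponent for bounded $K$. Second, the test is an exhaustive scan and is not computationally practical. Third, independence among controls is an idealization that excludes linkage disequilibrium.

## Appendix

*Proof of Theorem 2(a).* Use (3) with $M=\lceil\exp(W-K-\varepsilon W/2)\rceil$, so that $n/M\le e^{-\varepsilon W/2}$. On the support of $P_{T^i}$, we have $f\ge1/\{MP(X\succeq T^i)\}$. Together with $\sum_jD(\nu_j\|P_j)\le B(\nu)$, this gives

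$$
\mathcal E(\nu)\ge\frac1M\sum_i\log\frac1{P(X\succeq T^i)}-\log M-B(\nu). \tag{14}
$$

The number $M$ exceeds every fixed power of $d$. By (2) and Chebyshev's inequality, with probability tending to one, the average in (14) is at least $W-1$ and all marginals of $\nu$ are within $d^{-2}$ of those of $\nu_0$. Since $B=o(W)$, we then have $\nu\in\mathcal H(K)$.

By Pinsker's inequality, it suffices to show that the distribution of the cases $X^1,\dots,X^n$, averaged over the $T^i$, has divergence $o(1)$ from $\nu_0^{\,n}$. Each case has marginal distribution $\nu_0$, so this divergence equals $\sum_{m<n}I(X^{m+1};X^1,\dots,X^m)$.

To bound the $m$th term, also reveal which component produced each of the first $m$ cases. The conditional distribution of $X^{m+1}$ is then $M^{-1}\sum_i\rho_i$, where $\rho_i$ is the posterior mean of $P_{T^i}$ given its own cases. Given the component labels, the $\rho_i$ are independent with mean $\nu_0$.

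Let $c(r)=E\chi^2(\rho_i\|\nu_0)$ for a component with $r$ cases, so that $c(0)=0$. A given component has $r$ cases with probability at most $(n/M)^r$. Since $D\le\chi^2$, the total divergence is at most

$$
\frac nM\sum_{r\ge1}\Big(\frac nM\Big)^rc(r). \tag{15}
$$

Independence of the coordinates gives $1+c(r)=\prod_j\{1+c_j(r)\}$, where $c_j(r)$ is the same quantity for locus $j$. Put $b_j=\Pr(T_j\ne0)=1-f_{0j}(0)$. Then $\sum_jb_j\le CW$ by (2), and $\sum_jb_j^2\le CB$.

Suppose $b_j\le1/2$, so that $\nu_{0j}\ge p_0/2$. The posterior probability $\hat b_j$ of $T_j\ne0$ has mean $b_j$ and is at most $\min(1,2b_jp_0^{-r})$. The posterior predictive probabilities at locus $j$ differ from $\nu_{0j}$ by at most $\hat b_j+b_j$. Hence

$$
c_j(r)\le C\min(b_j,\,b_j^2p_0^{-r}).
$$

This also holds when $b_j>1/2$, because $c_j(r)\le2$ for any variable with three values.

It follows that $\log\{1+c(r)\}\le C\min(W,Bp_0^{-r})$. For large $d$, this is at most $r\varepsilon W/4$ for every $r\ge1$: use the first bound when $r\ge4C/\varepsilon$, and $B=o(W)$ otherwise. Thus (15) tends to zero. ∎

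*Proof of Corollary 4.* Let $\pi$ be any distribution on the sets in question, and put $t=w-k+\varepsilon w\le2w$. Theorem 3 gives $\Lambda(\pi)\le k(w-k+\varepsilon w/2)$, so

$$
\ell_\pi(t)\le\Lambda(\pi)/t\le(1-\varepsilon/4)k.
$$

Let $Z$ attain $\ell_\pi(t)$, and let $r_Z$ be the density of $X$ given $Z$ with respect to $P$. Then $r_Z\le e^{k+1}$ and $E\log r_Z(X)=EL(A)-\ell_\pi(t)\ge\varepsilon k/4$.

The set $S_Z=\{r_Z\ge e^{\varepsilon k/8}\}$ therefore satisfies $P(S_Z)\le e^{-\varepsilon k/8}$ and $\Pr(X\in S_Z)\ge\varepsilon/10$. Consequently, $P(S_Z\mid A)\ge\varepsilon/20$ with probability at least $\varepsilon/20$. By Markov's inequality, the values of $Z$ with probability below $\exp(-40e^t/\varepsilon)$ have total probability at most $\varepsilon/40$. Discarding them leaves at most $\exp(40e^t/\varepsilon)$ sets $S_Z$, which together serve a fraction at least $\varepsilon/40$ of $\pi$.

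Repeat with $\pi$ uniform on the sets not yet served. There are at most $2^{3^d}$ sets, so $\lceil40\cdot3^d/\varepsilon\rceil$ rounds suffice. Hence $\log|\mathcal C|\le40e^t/\varepsilon+2d\le e^{t+\varepsilon w}$. ∎

*Proof of Proposition 5.* With $0/0=0$, put

$$
R=\frac{\phi_{Z,\alpha}\phi_{Z,\beta}}{\phi_Z},\qquad R'=\frac{\phi_{Z',\alpha}\phi_{Z',\beta}}{\phi_{Z'}}.
$$

We must bound $E_{\mathbb Q}\log(R/R')$ by the two error terms.

Let $\mathbb M(z,\al,\be)=\mathbb P(z)\mathbb P(\al\mid z)\mathbb P(\be\mid z)$, where $\al$ and $\be$ denote values of $\alpha$ and $\beta$. Define $\mathbb M'$ in the same way from $Z'$. Then $E_{\mathbb M}R=E_{\mathbb M'}R'=\mu$. For distributions $p,q$ and a function $0\le g\le g_0$, the triangle inequality and $\sum(\sqrt p-\sqrt q)^2\le D(p\|q)$ give

$$
\big|\sqrt{E_pg}-\sqrt{E_qg}\big|\le\sqrt{g_0D(p\|q)}.
$$

The divergences of $\mathbb P$ from $\mathbb M$ and $\mathbb M'$ are the two conditional informations in the hypothesis. With $\bar R=\min(R,e^{3\Gamma})$, we obtain

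$$
E_{\mathbb M'}\bar R\le\mu(1+2e^{-\Gamma/2})^2,\qquad E_{\mathbb P}\min(R',e^\Gamma)\le2\mu. \tag{16}
$$

When $\phi_{Z'}<e^{-\Gamma}$, define

$$
\tau=\big(\lfloor-\log\phi_{Z',\alpha}\rfloor,\ \lfloor-\log\phi_{Z',\beta}\rfloor\big),
$$

and let $\tau=(0,0)$ otherwise. Under $\tilde{\mathbb Q}$, draw $(Z',\tau)$ from $\mathbb Q$, and then draw $\alpha$ and $\beta$ independently from their $\mathbb Q$-conditional distributions. The relation defining $\tau$ is preserved. So are the distributions of $(Z',\tau,\alpha)$ and $(Z',\tau,\beta)$, and hence the mean of $\log(R/R')$. With $\rho=R'/\mathbb Q(\tau\mid Z')$,

$$
\tilde{\mathbb Q}(z',\alpha,\beta)\le\frac{\mathbb Q(z',\alpha)\,\mathbb Q(z',\beta)}{\mathbb Q(z')\,\mathbb Q(\tau\mid z')}=\frac\rho\mu\,\mathbb M'(z',\alpha,\beta). \tag{17}
$$

We bound the three terms in

$$
E_{\mathbb Q}\log(R/R')=H_{\mathbb Q}(\tau\mid Z')+E_{\tilde{\mathbb Q}}\log(\bar R/\rho)+E_{\tilde{\mathbb Q}}\log(R/\bar R).
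$$

For the first, condition on $Z'$ and put $\lambda'=-\log\phi_{Z'}$. By Jensen's inequality, each component of $\tau$ is a nonnegative integer with conditional mean at most $\lambda'$. Its conditional entropy is therefore at most $1+\log(1+\lambda')$, and it is zero unless $\lambda'>\Gamma$. The first term is thus at most $(3\log\Gamma/\Gamma)\,h(Z')$.

By Jensen's inequality, (17) and (16), the second term is at most $\log(E_{\mathbb M'}\bar R/\mu)\le4e^{-\Gamma/2}$.

For the third, note that $R'>e^{\Gamma+2}$ implies $\phi_{Z'}<e^{-\Gamma}$. In that case $(Z',\tau)$ determines $R'$ within a factor $e^2$. So, by (16),

$$
\tilde{\mathbb Q}(R'>e^{\Gamma+2})\le\mathbb Q(R'>e^\Gamma)\le\mu^{-1}\mathbb P(R'>e^\Gamma)\le2e^{-\Gamma}.
$$

By (5), each component of $\tau$ exceeds $\bar L+\Gamma$ with probability at most $e^{-\Gamma}$. Hence the event $\mathbb Q(\tau\mid Z')<e^{-\Gamma}$ has probability at most $\{(\bar L+\Gamma+1)^2+2\}e^{-\Gamma}$. Outside these two events, $\rho\le e^{2\Gamma+2}$. Using (17) and (16) again,

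$$
\tilde{\mathbb Q}(R>e^{3\Gamma})\le\{(\bar L+\Gamma+1)^2+4\}e^{-\Gamma}+e^{2\Gamma+2}\mu^{-1}\mathbb M'(R>e^{3\Gamma})\le e^{-\Gamma/2}.
$$

Finally, $\log(R/\bar R)\le\log(1/\phi_Z)\,1\{R>e^{3\Gamma}\}$, and (5) bounds the root mean square of $\log(1/\phi_Z)$ by $\bar L+2$. By Cauchy–Schwarz, the third term is at most $(\bar L+2)e^{-\Gamma/4}$. For large $\Gamma$, the second and third terms total at most $e^{-\Gamma/10}$. ∎
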